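# THE DEGREE GROUP OF A PROPER MAPPING, $(0,k)$-EPI MAPPINGS AND VARIATIONAL INEQUALITIES ON UNBOUNDED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a continuous proper mapping $F$ into an infinite dimensional Banach space we construct an abelian group and a degree with values in this group. A compact perturbation of $F$ without zeros on the boundary is $0$-epi if and only if its degree is not zero. The group is invariant under deformations controlled by the Kuratowski measure of noncompactness. For a variational inequality given by a $k$-set field, with $k$ arbitrary, the degree is an integer and the alternative of exceptional families holds, provided this measure satisfies a lower bound along the usual homotopy. Without this proviso the integers do not suffice. Linear complementarity problems on the positive cone of $\ell^2$ produce the groups $\mathbb Z[1/d]$ and all finitely generated abelian groups, and nonlinear ones produce all countable abelian groups.

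*2020 Mathematics Subject Classification.* 47H11, 47H08, 49J40, 90C33.

*Key words and phrases.* Variational inequalities, $(0,k)$-epi mappings, topological degree, exceptional family of elements.

## 1. Introduction

Many existence theorems for variational inequalities on unbounded sets rest on an alternative: either there is a solution or there is an *exceptional family of elements*. This method began in complementarity theory ([19], [14]) and was carried over to completely continuous fields in Hilbert spaces in [16]. Isac and Cojocaru [15] extended it to $k$-set fields with $k<1$, using the *$(0,k)$-epi mappings* of [10] and [20] in place of the topological degree. They regarded this notion as finer than the degree and proposed that its relation with variational inequalities be pursued. In this paper we determine in what sense it is finer.

For $k<1$ nothing is gained. By results of Väth [21] and of Giorgieri and Väth [12], such a field is $0$-epi exactly when its degree is not zero on some component of the domain. An integer degree is also known for oriented $C^1$ Fredholm mappings of index zero ([8], [9]) and for their small noncompact perturbations [3], and a given degree can be extended to coincidence problems [23]. For a linear Fredholm operator of positive index, a stable homotopy group of spheres replaces the integers ([11], [17]). The mapping associated with a variational inequality, however, is in general not differentiable, and for $k\ge1$ it need not belong to any of these classes.

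We attach a *degree group* to every proper mapping into an infinite dimensional Banach space. Our first main result (Theorem 3.5) says that being $0$-epi is always equivalent to having nonzero degree in this group. We then prove a deformation theorem (Theorem 4.2). It gives a degree in $\mathbb Z$ or $\mathbb Z/2$ for a class of Fredholm mappings defined without derivatives, which contains the class of [3] (Theorem 5.4). It also gives an integer degree, and the alternative of [15], for $k$-set fields with arbitrary $k$ which satisfy a condition (R) that is automatic when $k<1$ (Theorem 6.3).

Our second main result (Theorems 7.1 and 7.2) identifies the groups which occur. The degree groups of complementarity problems on the positive cone of $\ell^2$ are exactly the countable abelian groups. Linear problems already give $\mathbb Z[1/d]$ and every finitely generated abelian group. In particular, for an open set of linear operators the solvability is detected by $(0,k)$-epi mappings, while every integer valued degree vanishes identically.

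Several tools are borrowed. Otopies are due to Becker and Gottlieb [2], and were used for compact perturbations of the identity in [1]. The passage to finite dimensional sections follows Gęba and Granas [11]. Lemma 4.1 uses the method of fundamental sets, as in Väth's coincidence theorem ([22], see also [5]).

## 2. Preliminaries

All mappings are continuous, and $E$, $Y$ are real infinite dimensional Banach spaces. A mapping is *compact* if its range is relatively compact, and *proper* if preimages of compact sets are compact. It is *locally compact* or *locally proper* if it has the corresponding property on a closed neighbourhood of each point. Proper mappings are closed, and remain proper after a compact perturbation.

Let $\alpha$ be the Kuratowski measure of noncompactness. For a mapping $F$ which takes bounded sets to bounded sets, $\alpha(F)$ and $\omega(F)$ are the best constants such that
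$$\omega(F)\,\alpha(A)\le\alpha(F(A))\le\alpha(F)\,\alpha(A)$$
for all bounded subsets $A$ of the domain. If $\alpha(F)\le k$, then $F$ is a *$k$-set contraction*. We have $|\omega(F+g)-\omega(F)|\le\alpha(g)$. If $\omega(F)>0$, then $F$ is proper on bounded closed sets.

**Definition 2.1** ([10], [20]). Let $U\subset E$ be bounded and open, and let $\Phi\colon\overline U\to Y$ have no zero on $\partial U$. We call $\Phi$ *$(0,k)$-epi* if the equation $\Phi(x)=h(x)$ is solvable in $U$ for every $k$-set contraction $h\colon\overline U\to Y$ vanishing on $\partial U$. For $k=0$ we say *$0$-epi*.

Let $H$ be an infinite dimensional Hilbert space, $\Omega\subset H$ a non-empty closed convex set and $f\colon H\to H$. The problem $\mathrm{VI}(\Omega,f)$ asks for $x\in\Omega$ such that $\langle f(x),y-x\rangle\ge0$ for all $y\in\Omega$. Its solutions are the zeros of the *natural mapping*
$$\Phi_f(x)=x-P_\Omega(x-f(x)),$$
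where $P_\Omega$ is the metric projection. We call $f=I-T$ a *$k$-set field* if $\alpha(T)\le k$, and we allow every finite $k\ge 0$. For the positive cone $\Omega=\ell^2_+$ we obtain the complementarity problem, and $\Phi_f(x)=\min(x,f(x))$ coordinatewise.

We need one classical fact. Let $K$ be a locally compact metric space and $L$ a vector space of dimension $n\ge1$. A *local map* is a mapping $\psi$ from an open subset of $K$ into $L$ whose zero set is compact. Two local maps are *otopic* if they are the slices at $0$ and $1$ of a local map on $K\times[0,1]$. The set $\Pi(K,L)$ of otopy classes is the set of pointed homotopy classes of mappings $K^+\to L^+$ between the one point compactifications. The correspondence divides $\psi$ by a compactly supported cut-off function which equals $1$ near its zeros. Below, $H^n_c$ is integral Čech cohomology with compact supports.

**Theorem 2.2** (Hopf, see [13, Chapter VIII]). *If $K$ is separable and $\dim K\le n$, then pulling back the generator gives a bijection $\Pi(K,L)\to H^n_c(K)$.*

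This bijection takes disjoint unions to sums, and takes multiplication by the identity of $\mathbb R$ to the suspension isomorphism. If $K$ is open in $L$, then $H^n_c(K)$ is the free abelian group $H_0(K)$ on the components of $K$, and the bijection lists the Brouwer degrees on the components.

## 3. The degree group and $0$-epi mappings

In this section $X$ is a metric space and $F\colon X\to Y$ is locally proper.

**Definition 3.1.** An *$F$-field* is a mapping $\Phi$ from an open subset of $X$ into $Y$ such that $F-\Phi$ is locally compact and $Z(\Phi)=\Phi^{-1}(0)$ is compact. An *otopy* is a field for the mapping $(x,s)\mapsto F(x)$ on $X\times[0,1]$. Its slices at $s=0$ and $s=1$ are called *otopic*. For $U\subset X$ open, $G(F,U)$ is the set of otopy classes of fields for $F|_U$.

A field is otopic to its restriction to any open neighbourhood of its zero set. Hence two fields with disjoint zero sets have, after restriction, a disjoint union $\Phi\sqcup\Psi$.

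A *degree* for $F$ in $U$ is a function from fields in $U$ to an abelian group which is invariant under otopy and additive on disjoint unions. Every function with the usual properties of additivity, excision and invariance under compact homotopies is a degree in this sense, as one sees by subdividing $[0,1]$.

Every field $\Phi$ has an *isolating neighbourhood*. By this we mean a closed neighbourhood $N$ of $Z(\Phi)$, contained in the domain, on which $F$ is proper and $F-\Phi$ is compact. Then $\delta=\operatorname{dist}(0,\Phi(\partial N))>0$, and

$$\text{if } g\colon N\to Y \text{ is compact and } \|g\|<\delta, \text{ then } \Phi+sg \text{ is an otopy on } \operatorname{int}N. \tag{3.1}$$

Let $L\subset Y$ be a finite dimensional subspace. The set $X_L=F^{-1}(L)$ is closed and locally compact. A field or otopy $\Phi$ is *of type $L$* if $F-\Phi$ takes its values in $L$. Its zeros then lie in $X_L$, and its restriction to $X_L$ is a local map into $L$, which we call its *trace*.

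**Lemma 3.2.** *Let $\mathcal L$ be a directed family of finite dimensional subspaces with dense union in $Y$.*

(a) *Every field is otopic to a field of type $L$ for some $L\in\mathcal L$. Two otopic fields of type $L$ are joined by an otopy of type $L'$ for some $L'\in\mathcal L$.*

(b) *The trace identifies fields of type $L$, modulo otopies of type $L$, with $\Pi(X_L,L)$.*

*Consequently $G(F,X)=\varinjlim\Pi(X_L,L)$.*

*Proof.* (a) On an isolating neighbourhood, approximate $F-\Phi$ uniformly by a bounded mapping into some $L\in\mathcal L$, and use (3.1). The same can be done for an otopy. Each old end is then joined to the new end by a segment without zeros over $\partial N$, and this segment is of type $L'$ for $L'$ large.

(b) Let $\psi$ be a local map with domain $V_0\subset X_L$. By Tietze's theorem, $F-\psi$ extends to a mapping $h$ from the open set $X\setminus(X_L\setminus V_0)$ into $L$. The field $F-h$ has trace $\psi$. Otopies extend in the same way. Two fields of type $L$ with the same trace are joined by a segment on the intersection of their domains. □

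Put $F'(x,u)=(F(x),0)$, a mapping from $X\times\mathbb R$ to $Y\times\mathbb R$. The *suspension* of an $F$-field $\Phi$ is the $F'$-field $\sigma\Phi(x,u)=(\Phi(x),u)$.

**Lemma 3.3.** *The suspension $\sigma\colon G(F,X)\to G(F',X\times\mathbb R)$ is bijective.*

*Proof.* By Lemma 3.2, every class on $X\times\mathbb R$ contains a field
$$\Theta(x,u)=(F(x)-h(x,u),\,g(x,u))$$
with $h$ valued in a finite dimensional space $L$. Since $\dim Y=\infty$, there are $e\in Y$ and $\varphi\in Y^*$ with $\varphi(e)=1$ and $\varphi|_L=0$. Write $t=\varphi\circ F$ and $F=F_*+te$.

Take an isolating neighbourhood $N$ on which $u$ is bounded. By (3.1), for small $\varepsilon>0$ the field $\Theta$ is otopic to
$$\Theta_1=\big(F_*-h+(t-\varepsilon u)e,\ g\big)\quad\text{on }\operatorname{int}N .$$
Applying $\varphi$, we see that the zeros of $\Theta_1$ lie on the graph of $u(x)=t(x)/\varepsilon$. Hence
$$\Theta^\flat(x)=F_*(x)-h(x,u(x))+g(x,u(x))\,e,$$
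defined where $(x,u(x))\in\operatorname{int}N$, is an $F$-field.

We deform $\Theta_1$ in three steps. First replace the argument $u$ of $h$ and $g$ by $(1-s)u+s\,u(x)$. Next rotate the plane $\mathbb Re\times\mathbb R$ through a right angle, keeping $\ker\varphi$ fixed. These two steps do not change the zero set, and they lead to $(\Theta^\flat,\varepsilon u-t)$. Finally deform $\varepsilon u-t$ linearly into $u$. Thus $\Theta$ is otopic to $\sigma\Theta^\flat$, and $\sigma$ is onto.

Now let $\Phi_i=F-h_i$, $i=0,1$, be fields of type $L$ with otopic suspensions. After enlarging $L$, join the suspensions by an otopy $\Theta$ of type $L\times\mathbb R$. The construction above, made over $X\times[0,1]$, gives an otopy $\Theta^\flat$. Its ends are $F_*-h_i+\varepsilon^{-1}te$, on neighbourhoods of $Z(\Phi_i)$. Moving the coefficient $\varepsilon^{-1}$ to $1$ does not change the zeros. So $\Phi_0$ and $\Phi_1$ are otopic. □

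**Theorem 3.4.** *The set $G(F,U)$ has a unique abelian group structure such that $[\Phi\sqcup\Psi]=[\Phi]+[\Psi]$. The degrees for $F$ in $U$ are exactly the homomorphisms defined on $G(F,U)$.*

*Proof.* Given two $F'$-fields, translate them in $u$ until their zero sets lie in $\{u<0\}$ and $\{u>0\}$ respectively, and take the disjoint union. Since otopies have compact zero sets, this defines an associative operation on classes. The empty field is neutral.

If $|u|<R$ on $Z(\Theta)$, then $\Theta(x,|u|-\tau)$, $-R\le\tau\le R$, is an otopy. It joins a field without zeros to the product of $\Theta(x,-u)$ and $\Theta$. So we have a group, which we transfer to $G(F,U)$ by Lemma 3.3. The two parts of $\sigma(\Phi\sqcup\Psi)$ can be translated independently, so $[\Phi\sqcup\Psi]=[\Phi]+[\Psi]$.

Any two classes have representatives with disjoint zero sets. Indeed, take $\Phi,\Psi$ of type $L$, and replace $\Psi$ by $\Psi+e$ as in (3.1), with $e\notin L$ small. This gives commutativity, uniqueness and the last assertion. □

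We call $G(F,U)$ the *degree group*. An inclusion of open sets induces a homomorphism. The group is not changed by a locally compact perturbation of $F$, by a homeomorphism of the domain, or by a linear isomorphism of $Y$. If $\Phi$ is a field defined on all of $U$, we write $\deg(\Phi,U)$ for its class in $G(F,U)$.

**Theorem 3.5.** *Let $U\subset E$ be bounded and open, let $F\colon\overline U\to Y$ be proper, and let $\Phi$ be a compact perturbation of $F$ without zeros on $\partial U$. Then $\Phi$ is $0$-epi if and only if $\deg(\Phi,U)\ne0$ in $G(F,U)$.*

*Proof.* We may suppose that $F=\Phi$. If $h$ is compact, vanishes on $\partial U$ and never coincides with $\Phi$, then $\Phi-sh$ is an otopy ending in a field without zeros. So the degree is zero.

Conversely, let the degree be zero. By Lemma 3.2 there is an otopy $\Psi(x,s)=\Phi(x)-h(x,s)$ of some type $L$, with $h(\cdot,0)=0$ and with empty slice at $s=1$. Choose an isolating neighbourhood $N$ of $\Psi$ which is closed in $\overline U\times[0,1]$. Extend $h|_N$ to a bounded mapping $\overline U\times[0,1]\to L$ vanishing on $\overline U\times\{0\}$ and on $\partial U\times[0,1]$. From now on $h$ denotes this extension and $\Psi=\Phi-h$.

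The mapping $\Psi$ is proper and has no zero on the closed set
$$D=\partial N\cup\big((\overline U\times\{0\})\setminus\operatorname{int}N\big)\cup(\partial U\times[0,1]),$$
where $\partial N$ and $\operatorname{int}N$ are relative to $\overline U\times[0,1]$. Hence $\|\Psi\|>\delta$ on $D$ for some $\delta>0$.

We use a direction outside $L$ as the parameter of the otopy. Choose a unit vector $e$ and $\varphi\in Y^*$ with $\varphi(e)=1$ and $\varphi|_L=0$. Put
$$t(x)=\varphi(\Phi(x)),\qquad j(x)=\big(x,\max\{0,1-|t(x)|/\delta\}\big),$$
$$S=\{x\in\overline U: |t(x)|\le\delta,\ \Psi(j(x))=t(x)e\}.$$
The set $j(S)$ does not meet $D$. Therefore $S$ does not meet $\partial U$, and it is the disjoint union of the closed sets
$$S_1=S\cap j^{-1}(\operatorname{int}N),\qquad S_2=S\setminus j^{-1}(N).$$
Moreover, a point of $S$ with $|t|=\delta$ belongs to $S_1$. So there is $\beta\colon\overline U\to[0,2\delta]$ which equals $2\delta$ on $S_2$ and vanishes on $\partial U\cup S_1\cup\{|t|\ge\delta\}$.

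The mapping $h\circ j-\beta e$ is compact and vanishes on $\partial U$. Suppose that it coincides with $\Phi$ at $x$. Then $\Psi(j(x))=-\beta(x)e$, and applying $\varphi$ gives $t(x)=-\beta(x)$. This is impossible if $|t(x)|\ge\delta$. Hence $x\in S$ and $\beta(x)<\delta$, so $x\in S_1$. But then $t(x)=0$ and $j(x)=(x,1)\in N$, although the slice of $N$ at $s=1$ is empty. Thus $\Phi$ is not $0$-epi. □

We write $G^1(F,U)$ for the degree group of $(F,0)\colon U\to Y\times\mathbb R$.

**Proposition 3.6.**

(a) *For open $U\subset Y$ we have $G(I,U)\cong H_0(U)$, compatibly with inclusions, and $G^1(I,U)=0$.*

(b) *Let $W$ be a separable locally compact metric space with $\dim W\le j$, where $j\ge1$. Let $L_0\subset L_1\subset\dots$ be finite dimensional subspaces with dense union in $Y$. Suppose that there are homeomorphisms $F^{-1}(L_n)\cong L_n\times W$, each extending the preceding one, which turn $F$ into the projection. Then the degree group of $(0,F)\colon X\to\mathbb R^j\times Y$ is $H^j_c(W)$.*

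(c) *If $X$ and $Y$ are separable, then $G(F,X)$ is countable.*

*Proof.* We use Lemma 3.2 and Theorem 2.2. The resulting bijections are additive, because sums are disjoint unions.

(a) We have $\Pi(U\cap L,L)=H_0(U\cap L)$. By the reduction property of the Brouwer degree, the maps of the direct system are induced by the inclusions. The limit is $H_0(U)$, and we recover the Leray–Schauder degrees on the components. Also $\Pi(U\cap L,L\times\mathbb R)=0$ for reasons of dimension.

(b) The $n$-th term of the system is $H_c^{j+\dim L_n}(L_n\times W)\cong H^j_c(W)$. Write $L_{n+1}=L_n\oplus L'$. The trace at level $n+1$ of a field of type $\mathbb R^j\times L_n$ has the form $(\psi(y,y',w),y')$. It is otopic to $(\psi(y,0,w),y')$. So the maps of the system are suspension isomorphisms.

(c) We may take $\mathcal L$ countable, and a compact metric space has only countably many homotopy classes of mappings into a sphere. □

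## 4. Deformations and $(0,k)$-epi mappings

Let $X\subset E$ be open, let $F\colon X\to Y$ satisfy $\omega(F)>0$, and let $U\subset X$ be open. In Definition 3.1 replace "locally compact" by "locally a $k$-set contraction". We obtain *$(F,k)$-fields*, *$(F,k)$-otopies* and a set of classes $G_k(F,U)$.

**Lemma 4.1.** *If $k<\omega(F)$, then the natural map $G(F,U)\to G_k(F,U)$ is bijective.*

*Proof.* Let $F-h$ be an $(F,k)$-field or an $(F,k)$-otopy. After restriction, its domain $V$ is bounded and $h$ is a $k$-set contraction on $V$. Fix a non-empty compact set $C_0\subset Y$ and put
$$C_1=\overline{\operatorname{co}}\,(C_0\cup h(V)),\qquad C_{n+1}=\overline{\operatorname{co}}\,\big(C_0\cup h(V\cap F^{-1}(C_n))\big).$$
The sets $C_1,C_2,\dots$ decrease, and $\alpha(C_{n+1})\le(k/\omega(F))\,\alpha(C_n)$. Their intersection $C$ is therefore compact and convex, and it contains $C_0$. Let $\rho\colon Y\to C$ be a retraction ([7]), and put $h_s=(1-s)h+s\,\rho\circ h$. This is a $k$-set contraction on $V\times[0,1]$.

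Suppose that $F(x)=h_s(x)$. If $h(x)\in C_n$, then $F(x)\in C_n$, and so $h(x)\in C_{n+1}$. Hence $h(x)\in C$, and $h_{s'}(x)=h(x)$ for all $s'$. Thus the zero set of $F-h_s$ does not depend on $s$.

Since $\rho\circ h$ is compact, this proves surjectivity. For injectivity, apply the construction to an $(F,k)$-otopy between two $F$-fields. After restriction we can choose $C_0$ to contain the values of $h$ on the two end slices. Then $F-\rho\circ h$ is an otopy with the same ends. □

A segment $F_t=F_0+tg$, $0\le t\le1$, of mappings $X\to Y$ is *regular* if $\alpha(g)<\infty$ and $\omega(F_t)>0$ for every $t$. No smallness of $\alpha(g)$ is required.

**Theorem 4.2.** *A regular segment induces isomorphisms $\tau\colon G(F_0,U)\to G(F_1,U)$, compatible with inclusions of open sets. The same holds for $G^1$. If $h$ is locally compact on an open subset of $U\times[0,1]$ and $F_t(x)-h(x,t)$ has a compact zero set, then*
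$$\tau[F_0-h(\cdot,0)]=[F_1-h(\cdot,1)].$$
*In particular, if $U$ is bounded, $\overline U\subset X$ and no $F_t$ has a zero on $\partial U$, then $\tau\deg(F_0,U)=\deg(F_1,U)$.*

*Proof.* The function $\omega(F_t)$ is continuous, so it has a positive minimum $c$. Subdivide $[0,1]$ so that consecutive mappings $F,\hat F$ satisfy $\alpha(F-\hat F)\le\varepsilon<c/3$. Inclusions of classes of fields give maps
$$G(\hat F,U)\xrightarrow{\,a_1\,}G_\varepsilon(F,U)\xrightarrow{\,a_2\,}G_{2\varepsilon}(\hat F,U)\xrightarrow{\,a_3\,}G_{3\varepsilon}(F,U).$$
By Lemma 4.1, $a_2a_1$ and $a_3a_2$ are bijective. Hence so are $a_2$ and $a_1$, and we obtain
$$G(F,U)\cong G_\varepsilon(F,U)\cong G(\hat F,U).$$
This bijection is additive, because the deformation in Lemma 4.1 preserves zero sets and therefore disjoint unions.

Let $\tau$ be the composition of these bijections. Refining the subdivision does not change $\tau$, since all the fields and otopies used inside one old interval are $(F,\varepsilon)$-fields and $(F,\varepsilon)$-otopies. On each interval $F_t-h$ is an $(F,\varepsilon)$-otopy, which gives the formula. For $G^1$ use the segment $(F_t,0)$.

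In the last assertion the zero set is compact. Indeed, if $F_{t_n}(x_n)=0$ and $t_n\to t$, then $F_t(x_n)\to0$, and $F_t$ is proper on $\overline U$. □

**Corollary 4.3.** *Let $U$ be bounded and open, and let $\Phi\colon\overline U\to Y$ satisfy $\omega(\Phi)>0$ and have no zero on $\partial U$. For every $k\in[0,\omega(\Phi))$, the mapping $\Phi$ is $(0,k)$-epi if and only if $\deg(\Phi,U)\neq0$ in $G(\Phi,U)$.*

*Proof.* A $(0,k)$-epi mapping is $0$-epi, so its degree is not zero by Theorem 3.5. Conversely, suppose that a $k$-set contraction $h$ vanishes on $\partial U$ and never coincides with $\Phi$. The zero set of $\Phi-sh$ is compact because $k<\omega(\Phi)$. So this is a $(\Phi,k)$-otopy ending in a field without zeros, and the degree vanishes by Lemma 4.1. □

The independence of $k$ in this corollary is due to Väth [22].

## 5. Fredholm mappings without derivatives

**Definition 5.1.** Let $X\subset E$ be open. A mapping $F\colon X\to Y$ is *$\omega$-Fredholm* if every point has an open neighbourhood $N$ on which $F$ is joined, by finitely many regular segments, to a homeomorphism of $N$ onto an open subset of $Y$. We call $N$ a *chart*.

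**Example 5.2.** (a) Let $F=F_1-h$, where $F_1$ is a $C^1$ Fredholm mapping of index zero. Suppose that near each $x$ the mapping $h$ is a $k$-set contraction for some $k<\omega(F_1'(x))$. These are the $\alpha$-Fredholm mappings of [3]. Let $A$ be an isomorphism which differs from $F_1'(x)$ by an operator of finite rank. Then $\alpha(F-A)<\omega(A)$ on a small ball about $x$, so $F$ is $\omega$-Fredholm.

(b) Suppose that locally $F(x)-F(y)\in\mathcal A(x-y)$, where $\mathcal A$ is a bounded convex set of operators containing a Fredholm operator $A_0$ of index zero. Suppose also that $\|Av\|+\|Cv\|\ge c\|v\|$ for all $A\in\mathcal A$ and $v\in E$, with a fixed compact operator $C$ and $c>0$. Then $\omega\ge c$ along the segment from $F$ to $A_0$, so $F$ is $\omega$-Fredholm.

To pass from charts to arbitrary open sets we need a gluing lemma. It holds for every locally proper $F$.

**Lemma 5.3.** *Let $U=U_1\cup U_2$ with $U_1,U_2$ open.*

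(a) *If $a_1\in G(F,U_1)$ and $a_2\in G(F,U_2)$ have the same image in $G(F,U)$, then they are the images of one element of $G(F,U_1\cap U_2)$.*

(b) *If $G^1(F,U_1\cap U_2)=0$, then $G(F,U_1)\oplus G(F,U_2)\to G(F,U)$ is onto.*

*Proof.* By Lemma 3.3 we may work with $F'$-fields on $U\times\mathbb R$.

(a) Let $\Psi(x,s)$ be an otopy in $U$ from a representative $\Phi_1$ of $a_1$ to a representative $\Phi_2$ of $a_2$. Extend it constantly for $s\le0$ and $s\ge1$, and let $Z$ be its zero set. The closed sets
$$((U\setminus U_2)\times\mathbb R)\cup(Z\cap\{s\le0\}),\qquad((U\setminus U_1)\times\mathbb R)\cup(Z\cap\{s\ge1\})$$
are disjoint. Let $r$ be a real function equal to $-1$ on the first and to $1$ on the second. Then $(\Psi,r)$ has a compact zero set contained in $(U_1\cap U_2)\times\mathbb R$.

For $-1\le\tau\le2$, the family $(\Psi,\max\{r,s-\tau\})$ restricts to an otopy in $U_1\times\mathbb R$. Near their zeros, its ends are a translate of $\sigma\Phi_1$ and $(\Psi,r)$. Likewise $(\Psi,\min\{r,s-\tau\})$ joins $(\Psi,r)$ to a translate of $\sigma\Phi_2$ in $U_2\times\mathbb R$.

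(b) Let $\Phi$ be a field with domain $V\subset U$. Choose $\rho\colon U\to\mathbb R$ equal to $-1$ outside $U_2$ and to $1$ outside $U_1$. The restriction of $(\Phi,\rho)$ to $V\cap U_1\cap U_2$ is an $(F,0)$-field. By hypothesis there is an otopy $(\Psi,r)$ in $U_1\cap U_2$ from it to the empty field.

Extend $(\Psi,r)$ by $(\Phi,\rho)$ on $V\times(-\infty,0)$. The resulting domain is open in $U\times\mathbb R$. Put
$$\Theta_\varepsilon=\big(\Psi,\ \min\{s+1,|r|+\varepsilon\}\big).$$
The zero set of $\Theta_0$ is $(Z(\Phi)\times\{-1\})\cup\{\Psi=0,\ r=0,\ s\ge-1\}$, which is compact. By (3.1), for small $\varepsilon>0$ the restrictions of $\Theta_\varepsilon$ and $\Theta_{-\varepsilon}$ to the interior of an isolating neighbourhood of $\Theta_0$ are otopic.

Near its zeros, $\Theta_\varepsilon$ is a translate of $\sigma\Phi$. The zeros of $\Theta_{-\varepsilon}$ split into two compact parts. The part where $r\ge\varepsilon$ lies over $U_2$, and the part where $r\le-\varepsilon$ lies over $U_1$. □

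**Theorem 5.4.** *An $\omega$-Fredholm mapping $F\colon X\to Y$ determines a local system $\mathcal O$ of infinite cyclic groups on $X$ such that $G(F,U)\cong H_0(U;\mathcal O)$ for every open $U\subset X$. Thus, for $U$ non-empty and connected, the degree group is $\mathbb Z$ if $\mathcal O$ is trivial on $U$, in particular if $U$ is simply connected, and it is $\mathbb Z/2$ otherwise.*

*Proof.* For open subsets $V$ of a chart, Theorem 4.2 and Proposition 3.6(a) give $G^1(F,V)=0$ and $G(F,V)\cong H_0(V)$, compatibly with inclusions. On the intersection of two charts, the two identifications differ by a locally constant sign. These signs define $\mathcal O$. Its fibre at $x$ is $G(F,V)$, for any small connected open neighbourhood $V$ of $x$.

The image in $G(F,U)$ of an element of a fibre is unchanged by transport along paths in $U$. We obtain homomorphisms $H_0(U;\mathcal O)\to G(F,U)$, which are bijective when $U$ lies in a chart.

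If $U_2$ lies in a chart, Lemma 5.3 shows that
$$G(F,U_1\cap U_2)\to G(F,U_1)\oplus G(F,U_2)\to G(F,U_1\cup U_2)\to0$$
is exact. The same sequence is exact for $H_0(\,\cdot\,;\mathcal O)$. By induction, our homomorphism is bijective whenever $U$ is covered by finitely many charts. Fields and otopies have compact zero sets, so both sides commute with directed unions. This gives the general case. □

By Theorem 3.5, a proper mapping on the closure of a bounded connected open set, $\omega$-Fredholm inside and without zeros on the boundary, is therefore $0$-epi exactly when one integer, or one residue modulo $2$, is not zero. We also obtain invariance of domain.

**Corollary 5.5.** *An injective $\omega$-Fredholm mapping is open.*

*Proof.* Let $B$ be a small open ball about $x$ such that $F$ is proper on $\overline B$. Then $F$ maps $\overline B$ homeomorphically onto a closed set $A$. Let $D$ be an open ball about $F(x)$ which misses $F(\partial B)$. The degree group of the inclusion $A\cap D\to Y$ is $G(F,B\cap F^{-1}(D))$, and this is not zero by Theorem 5.4.

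Suppose that $y\in D\setminus A$. For every $n$-dimensional subspace $L\ni y$, the set $A\cap D\cap L$ is a proper closed subset of $D\cap L\cong\mathbb R^n$. So its group $H^n_c$ vanishes. By Lemma 3.2 and Theorem 2.2 the degree group is zero, a contradiction. Hence $D\subset F(B)$. □

## 6. Exceptional families and the solvability of variational inequalities

Let $f=I-T$ be a $k$-set field on $H$, with $k\ge0$ arbitrary. Put
$$\Phi_t=I-tP_\Omega T,\qquad 0\le t\le1,$$
so that $\Phi_1=\Phi_f$. Let $B_r$ be the open ball of radius $r$ about $0$, and $N_\Omega$ the normal cone.

**Definition 6.1** ([16], [15]). An *exceptional family of elements* for $f$ is a family $\{x_r\}_{r>0}$ with $\|x_r\|\to\infty$ such that, for suitable numbers $\mu_r>1$, we have $\mu_rx_r\in\Omega$ and $T(x_r)-\mu_rx_r\in N_\Omega(\mu_rx_r)$.

The last two conditions mean that $\Phi_{1/\mu_r}(x_r)=0$. So $f$ has no exceptional family exactly when the zeros of the mappings $\Phi_t$, $0<t<1$, form a bounded set.

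**Definition 6.2.** The field $f$ satisfies *condition* (R) with respect to $\Omega$ if $\omega(\Phi_t|_{B_r})>0$ for all $t\in[0,1]$ and $r>0$.

Since $\omega(\Phi_t)\ge1-k$, condition (R) always holds when $k<1$.

**Theorem 6.3.** *Let $\Omega\subset H$ be a non-empty closed convex set, and let $f$ be a $k$-set field, $k\ge0$, satisfying condition* (R).

(a) *The mapping $\Phi_f$ is $\omega$-Fredholm, and $G(\Phi_f,U)\cong H_0(U)$ for every bounded open $U$.*

(b) *Let $U$ be bounded and open, with no solution of $\mathrm{VI}(\Omega,f)$ on $\partial U$, and let $0\le\kappa<\omega(\Phi_f|_{\overline U})$. Then $\Phi_f$ is $(0,\kappa)$-epi on $U$ if and only if its integer degree on some component of $U$ is not zero.*

(c) *If $f$ has no exceptional family and the solution set is bounded, then $\deg(\Phi_f,B_r)=1$ for all large $r$. In particular, $\mathrm{VI}(\Omega,f)$ has a solution or $f$ has an exceptional family of elements.*

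*Proof.* Since $P_\Omega$ is nonexpansive, $\alpha(P_\Omega T)\le k$. So $\Phi_t$ is, on every ball, a regular segment starting at the identity. Theorem 4.2 and Proposition 3.6(a) give (a), and Corollary 4.3 gives (b).

Under the hypotheses of (c), no $\Phi_t$ has a zero on $\partial B_r$ for large $r$. Theorem 4.2 gives $\deg(\Phi_f,B_r)=\deg(I,B_r)=1$. The solution set therefore cannot be empty. □

The last sentence of (c) can also be deduced from the known stability of $0$-epi mappings ([22], [5, Theorem 3.11]). What is new here is the integer degree and the equivalence (b).

**Remark 6.4.** Condition (R) cannot be omitted for any $k>1$. Take $\Omega=H=\ell^2$ and $T(x)=kSx+e_1-e_2$, where $S$ is the right shift. The only sequence with $x=tT(x)$ has the generating function $t(1-z)/(1-ktz)$. It belongs to $\ell^2$ exactly when $kt\le1$, and then its norm is at most $\sqrt2$. So there is neither a solution nor an exceptional family.

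From now on $\Omega=\ell^2_+$. Let $Q_n$ delete the first $n$ coordinates. The Hausdorff measure of noncompactness in $\ell^2$ is
$$\chi(A)=\lim_{n\to\infty}\ \sup_{x\in A}\|Q_nx\|,\tag{6.1}$$
and $\chi\le\alpha\le2\chi$.

We say that a bounded linear operator $M$ is *uniformly $R_0$ with constant $c>0$* if $\|\min(x,Mx)\|\ge c\|x\|$ for all $x$. We say that $g\colon\ell^2\to\ell^2$ is *$c$-small* if it is bounded on bounded sets and, for some $\kappa<c$,
$$\chi(g(A))\le\kappa\chi(A)\ \text{ for all bounded } A,\qquad\limsup_{\|x\|\to\infty}\|g(x)\|/\|x\|\le\kappa .$$

**Lemma 6.5.** *If $M$ is uniformly $R_0$ with constant $c$ and $g$ is $c$-small, then the segment from $\Phi_M$ to $\Phi_{M+g}$ is regular, and its zeros form a bounded set.*

*Proof.* Let $A$ be bounded. Choose $x_n\in A$ with $\|Q_nx_n\|\to\chi(A)$, and pass to a subsequence converging weakly to some $x$. Then $a_n=x_n-x$ satisfies $\liminf\|a_n\|\ge\chi(A)$, and $\Phi_M(a_n)\to0$ coordinatewise. Moreover
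$$|\Phi_M(x_n)-\Phi_M(a_n)|\le|x|+|Mx|$$
coordinatewise. Hence, for each $m$,
$$\liminf_n\|Q_m\Phi_M(x_n)\|\ge c\,\chi(A)-\|Q_m(|x|+|Mx|)\|.$$
It follows that $\chi(\Phi_M(A))\ge c\,\chi(A)$. Finally $|\Phi_{M+g}-\Phi_M|\le|g|$ coordinatewise. With (6.1) and $\kappa<c$, this gives both assertions. □

The following class is an infinite dimensional counterpart of the exceptionally regular mappings of [24].

**Corollary 6.6.** *Suppose that the operators $M_t=(1-t)I+tM$, $0\le t\le1$, are uniformly $R_0$ with constant $c$, and that $g$ is $c$-small. Then $f=M+g$ satisfies condition* (R)*, has no exceptional family, and $\mathrm{VI}(\ell^2_+,f)$ has a solution.*

*Proof.* We have $\Phi_t=\Phi_{M_t+tg}$. Apply Lemma 6.5, whose estimates are uniform in $t$, and then Theorem 6.3. □

## 7. $k$-set fields without an integer degree

Fix an integer $d\ge2$. Let $J$ be the square matrix of order $d+1$ all of whose entries are $1$. Put $M_0=2J-3I$, and let $M=M_0\oplus M_0\oplus\cdots$ act on $\ell^2$.

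That finite matrices can have a complementarity degree other than $0$ and $\pm1$ is well known (see [6]). The degrees of the finite sections of $\Phi_M$ will turn out to diverge, so the approximation degree of [4] records only infinite values for it. The degree group supplies a normalization.

**Theorem 7.1.** *The operator $M$ is uniformly $R_0$ with some constant $c>0$. Let $f=M+g$ with $g$ $c$-small, for example $f(x)=M'x+q$ with $\|M'-M\|<c$. Then:*

(a) *$G(\Phi_f,U)\cong\mathbb Z[1/d]$ for every non-empty connected open $U\subset\ell^2$.*

(b) *On all large balls, $\Phi_f$ has degree $1$ and is $(0,k)$-epi for some $k>0$. In particular $\mathrm{VI}(\ell^2_+,f)$ has a solution.*

(c) *Every integer valued degree for $\Phi_f$ vanishes identically.*

*Proof.* A principal submatrix of $M_0$ of order $s$ has no eigenvalues other than $2s-3$ and $-3$. It is therefore nonsingular, and $\psi(x)=\min(x,M_0x)$ vanishes only at $0$. By homogeneity $|\psi(x)|\ge c|x|$ for some $c>0$. Summing over the blocks gives the first assertion.

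The mapping $\min(x,M_0x+\mathbf 1)$ is a bounded perturbation of $\psi$. A zero of it with $s\ge1$ positive coordinates has all of them equal to $1/(3-2s)$, so $s=1$. The zeros are thus $0$, with Jacobian $1$, and the $d+1$ unit vectors, with Jacobian $-1$. Hence $\psi$ has Brouwer degree $-d$.

Let $L_n$ be spanned by the first $n$ blocks. Then $\Phi_M^{-1}(L_n)=L_n$, and the $n$-th term of the system in Lemma 3.2 is $H_0(U\cap L_n)$. A field $\Phi_M-h$ of type $L_n$ has on $L_{n+1}$ the trace
$$(x',x'')\mapsto\big(\Phi_M(x')-h(x',x''),\ \psi(x'')\big).$$
Its zeros have $x''=0$, so an otopy replaces $h(x',x'')$ by $h(x',0)$. By the product formula, the map $H_0(U\cap L_n)\to H_0(U\cap L_{n+1})$ of the system is $-d$ times the map induced by inclusion. Therefore
$$G(\Phi_M,U)\cong H_0(U)\otimes\mathbb Z[1/d]$$
for every open $U$. If $U$ is connected, the degree of a field of type $L_n$ is $(-d)^{-n}$ times the Brouwer degree of its trace on $L_n$. In particular $\deg(\Phi_M,B_r)=1$.

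Lemma 6.5 and Theorem 4.2 transfer these facts to $\Phi_f$. With Corollary 4.3 we obtain (a) and (b). Assertion (c) follows from Theorem 3.4, since every homomorphism $\mathbb Z[1/d]\to\mathbb Z$ is zero. □

**Theorem 7.2.** *Let $\Omega=\ell^2_+$.*

(a) *For every finitely generated abelian group $\Gamma$ there is a bounded linear operator $M$ with $\omega(\Phi_M)>0$ and $G(\Phi_M,\ell^2)\cong\Gamma$. Moreover, each $\gamma\in\Gamma$ equals $\deg(\Phi_{M+g},\ell^2)$ for some bounded mapping $g$ with finite dimensional range such that $0$ is the only solution of $\mathrm{VI}(\ell^2_+,M+g)$.*

(b) *An abelian group is isomorphic to $G(\Phi_f,\ell^2)$, for some $k\ge0$ and some $k$-set field $f$ with $\omega(\Phi_f)>0$, if and only if it is countable.*

*Proof.* Countability is necessary by Proposition 3.6(c). In Steps 1 and 2 we construct mappings $F\colon X\to Y$ between separable Hilbert spaces with $\alpha(F)<\infty$ and $\omega(F)>0$. They will satisfy the hypothesis of Proposition 3.6(b) with $j=3$ and $H^3_c(W)\cong\Gamma$. In Step 3 we turn them into complementarity problems.

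*Step 1. A model for finitely generated $\Gamma$.* Take a finite simplicial complex $\Sigma$ of dimension at most $2$ with $H^2(\Sigma)\cong\Gamma$. A wedge of spheres and of circles with one disc attached will do. Embed $\Sigma$ as a subcomplex of the boundary of a simplex in $\mathbb R^m$ centred at $0$. After barycentric subdivision $\Sigma$ is full, that is, it contains every simplex whose vertices lie in $\Sigma$.

Each $\xi\in\mathbb R^m$ has a unique representation $\xi=\sum_vc_v(\xi)v$, with nonnegative coefficients supported on the vertices of one simplex. The functions $c_v$ are piecewise linear, positively homogeneous and Lipschitz, with a common constant $\Lambda$. Put $\lambda_v=1/2$ for $v\in\Sigma$ and $\lambda_v=2$ otherwise, and define
$$p(\xi)=\sum_v\lambda_vc_v(\xi)v .$$
This is a homeomorphism of $\mathbb R^m$, and $c_v\circ p=\lambda_vc_v$. The forward orbit of $\xi$ is square summable exactly when $\xi$ lies in the cone $W=[0,\infty)\cdot\Sigma$. The space $W^+$ is the suspension of $\Sigma$, so $H^3_c(W)\cong\Gamma$.

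On $X=Y=\ell^2(\mathbb N;\mathbb R^m)$ define the Lipschitz mapping
$$F(x)_n=x_{n+1}-p(x_n),\qquad n\ge1.$$
We have
$$|c_v(x_{n+1})-\lambda_vc_v(x_n)|\le\Lambda|F(x)_n|.$$
For a bounded set $A$, let $a_v$ be the value of $\chi$ on the set of sequences $(c_v(x_n))_n$, $x\in A$. By (6.1), $|1-\lambda_v|\,a_v\le\Lambda\chi(F(A))$. Also $\chi(A)\le\sum_v|v|a_v$. Hence $\omega(F)>0$.

Let $L_n$, $n\ge0$, consist of the sequences which vanish after the $n$-th term. Then
$$x\mapsto\big(F(x),\,p^{-n}(x_{n+1})\big)$$
is a homeomorphism of $F^{-1}(L_n)$ onto $L_n\times W$. Indeed, $x_{n+1}$ must lie in $W$, the later terms are $2^{-i}x_{n+1}$, and the earlier ones are given by $x_i=p^{-1}(x_{i+1}-F(x)_i)$. Each of these homeomorphisms extends the preceding one.

*Step 2. A model for countable $\Gamma$.* Write $\Gamma$ as an increasing union of finitely generated groups $\Gamma_n$. Realize a free resolution of $\Gamma_n$ as the cellular cochain complex of a finite complex $K_n$ with one vertex and all other cells in dimensions $2$ and $3$. Thus $H^3(K_n)=\Gamma_n$.

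The inclusion $\Gamma_n\subset\Gamma_{n+1}$ lifts to the resolutions. By the Hurewicz theorem, the dual chain map is induced by a mapping $K_{n+1}\to K_n$. The inverse limit $W$ is a compact metric space with $\dim W\le3$ and $H_c^3(W)\cong\Gamma$. Embed it in $\mathbb R^7$ ([13]).

Let $V_t$ be the translation by $t\ge0$ to the right in $Y=L^2(0,\infty)$, and let $z_0(s)=e^{-2s}$. On $X=\mathbb R^7\times Y$ define
$$F(\xi,z)=V_{\operatorname{dist}(\xi,W)}z-z_0 .$$
The operators $V_t$ and $V_t^*$ have norm one and depend strongly continuously on $t$. So, for bounded $t$, they carry a finite union of balls of radius $\rho$ into the $\rho$-neighbourhood of a compact set. Since $V_t^*V_t=I$, it follows that $F$ preserves the Hausdorff measure of noncompactness.

Let $L_n$ consist of the functions $q(s)e^{-s}$ with $q$ a polynomial of degree less than $n$. The union of these spaces is dense. A function in $z_0+L_n$ is analytic and not identically zero, so it cannot vanish on an interval. Therefore
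$$F^{-1}(L_n)=W\times(z_0+L_n),$$
and on this set $F(\xi,z)=z-z_0$, as required.

*Step 3. Passage to the positive cone.* Put $\tilde F=(0,F)\colon X\to\mathbb R^3\times Y$, and identify both spaces isometrically with $\ell^2$. The product of $F$ with the identity of $\ell^2$ also satisfies the hypothesis of Proposition 3.6(b). So $\tilde F\times I$ and $\tilde F\times I\times I$ have degree group $\Gamma$.

For $u,v,y\in\ell^2$ put $x=u-v$ and $\eta=v+\min(x,y)$. Then
$$\min(u,\,y+v)=\eta,\qquad\min(v,\,u-y)=\eta-y.\tag{7.1}$$

For (b), take $y=\tilde F(x)$ and $f(u,v)=(y+v,\,u-y)$ on $\ell^2\times\ell^2\cong\ell^2$. The change of variables $(u,v)\mapsto(x,\eta)$ is a homeomorphism, and both it and its inverse have finite $\alpha$. By (7.1), this change and a linear isomorphism of the range turn $\Phi_f$ into $\tilde F\times I$. This proves (b).

For (a) we must also linearize $p$. Each coordinate of $p$ is a maximum of minima of linear forms [18], and $\max(a,b)=a+(b-a)^+$. So there are matrices $A,B,C,D$, with $B$ strictly lower triangular, with the following property. If $w(\xi,\zeta)$ denotes the unique solution of
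$$w-(A\xi+Bw)^+=\zeta,$$
then $p(\xi)=C\xi+Dw(\xi,0)$. The function $w(\xi,\zeta)$ is Lipschitz and vanishes at the origin.

Introduce a third square summable sequence $w=(w_n)$ and put
$$y=\big(0,\,(x_{n+1}-Cx_n-Dw_n)_n\big),$$
$$M(u,v,w)=\big(y+v,\ u-y,\ (w_n-Ax_n-Bw_n)_n\big).$$
This operator is linear and bounded. The third component of $\Phi_M$ is $\zeta_n=w_n-(Ax_n+Bw_n)^+$. The change of variables $(u,v,w)\mapsto(x,\zeta,\eta)$ is bi-Lipschitz. By (7.1), this change and a linear isomorphism of the range turn $\Phi_M$ into
$$\big((0,F(x)+b(x,\zeta)),\ \zeta,\ \eta\big),\qquad b(x,\zeta)_n=D\big(w(x_n,0)-w(x_n,\zeta_n)\big).\tag{7.2}$$

The mapping $b$ is Lipschitz and $|b_n|\le\mathrm{const}\cdot|\zeta_n|$. Replace $b$ by $tb$, $0\le t\le1$. For a bounded set, the measure $\chi$ of its image controls the measures of its $\zeta$ and $\eta$ components. By (6.1) it then controls that of the values of $b$, hence that of the values of $F$, and finally that of the $x$ component. So the segment from $\tilde F\times I\times I$ to (7.2) is regular. Thus $\omega(\Phi_M)>0$, and $G(\Phi_M,\ell^2)\cong\Gamma$ by Theorem 4.2.

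*Step 4. Realization of $\gamma$.* By Hopf's theorem, $\gamma\in H^2(\Sigma)$ is represented by a mapping $\psi\colon\Sigma\to S^2$. On $F^{-1}(0)\cong W$ put $h(t\xi)=\min\{t,1\}\psi(\xi)$ for $\xi\in\Sigma$, $t\ge0$. Extend $h$ to a bounded mapping $X\to\mathbb R^3$.

In the definition of $M$ replace $y$ by $y+(h(x),0)$. This adds to $M$ a bounded mapping $g$ with finite dimensional range. In the coordinates of (7.2), $\Phi_{M+g}$ becomes
$$\big((h(x),F(x)+b(x,\zeta)),\ \zeta,\ \eta+\theta(x,\zeta)\big),$$
where $\theta$ has finite dimensional range and $\theta(0,0)=0$. When $b$ and $\theta$ are multiplied by $t\in[0,1]$, the origin remains the only zero. By Theorem 4.2, the degree is the class of $(h,F)\times I\times I$. The trace of this field on $W$ is $h|_W$, whose class in $H^3_c(W)\cong H^2(\Sigma)$ is $\gamma$. □

If $\Gamma$ is finite and $\gamma\neq0$, the mapping $\Phi_{M+g}$ of Theorem 7.2(a) is $(0,k)$-epi on every ball $B_r$ for small $k>0$, by Corollary 4.3. Again no integer valued degree detects this.

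**Comments.** For proper mappings into infinite dimensional Banach spaces, the $0$-epi property is exactly the nonvanishing of a degree. It is finer than the integer degree, as Isac and Cojocaru expected, because the group of values depends on the problem, and for complementarity problems on $\ell^2_+$ this group can be any countable abelian group.

The stability characterized here is stability under perturbations of the natural mapping. We have not compared it with stability under perturbations of $f$ alone. We also do not know whether every countable abelian group occurs for a linear complementarity problem.
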